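\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Interpretable Drift Detection for Models of Bounded Interaction Order:\\ Trading Window Size for Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deployed model drifts, its users want to know which of its $d$ features are involved. Panda et al.\ made this question precise by comparing the model's risk, before and after the drift, on all $2^d$ feature masks. Their statistic takes exponential time, and they left open the treatment of drifts that are spread thinly over many features. We give a method that addresses both problems. For every model whose masked loss lies in $[0,1]$, it flags an uninvolved feature with probability at most $\alpha$. If, in addition, the loss is the squared loss and the model has interaction order $r$, then with probability at least $1-\alpha$ the unflagged features together account for at most $\eps$ of the drift, at every mask. Nothing else is assumed about the data. For any level $1\le\ell\le d$, the method uses windows of
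\[
n=O_r\big(d\,(d/\ell)^{r-1}\eps^{-2}\log(d/\alpha)\big)
\]
samples and expected time $\mathrm{poly}(n)\,(3d/\ell)^{O(r\ell)}$, which is polynomial for fixed $r$ and $\ell$. When $r=1$ or $\ell=d$, this window size is optimal up to the logarithm. In general it matches a lower bound for low-degree statistics up to the logarithm, and its exponent is optimal under the noisy XOR hypothesis. The lower bounds hold even for drifts that a single sample reveals.
\end{abstract}

\section{Introduction}

The data seen by a deployed model changes over time, and the model's risk changes with it. Such a \emph{model drift} can be noticed by tracking the loss. The loss does not say which inputs are involved, however, and this is what an engineer needs in order to repair a data source or revise the model.

Panda, Kancheti, Balasubramanian and Sinha \cite{panda} proposed a formulation that respects feature interactions. For a set $S$ of features, mask all features outside $S$ and let $v(S)$ be the resulting difference in risk between the old and the new data. A feature is involved in the drift if adding it to some $S$ changes $v(S)$. Their method, TRIPODD, estimates the largest such change for each feature. It leaves three questions open.

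First, the maximum ranges over $2^d$ masks. The implementation samples masks, but the power theorem in \cite{panda} concerns the full maximum. Second, a large drift can be shared among so many features that no feature-wise test notices it. The authors single out this multivariate case for future work. Third, their experiments show no trade-off between detecting a drift and interpreting it, and one would like to know whether this holds in general.

We answer these questions for the squared loss and models of bounded interaction order. This class includes additive models, factorization machines, polynomial networks of bounded degree and ensembles of trees of bounded depth. Our method is the SPectral Interpretable Drift ExplaineR (SPIDER). Each feature bets against its own null hypothesis, and a single online learner, shared by all features, chooses the masks on which they bet. The sharing lets the method confirm individual features whose effects are only of order $\eps/d$. Table~\ref{tab:compare} compares it with the closest earlier methods.

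\begin{table}[t]
\centering\small
\caption{Comparison with the closest methods. ``Level'' means a proved finite-sample bound on the probability of flagging an uninvolved feature.}
\label{tab:compare}
\begin{tabular}{lllcc}
\toprule
Method & Scope of the guarantee & Output & Level & Poly.\ time\\
\midrule
TRIPODD, all masks \cite{panda} & bounded losses, asymptotic & features & $\times$ & $\times$\\
TRIPODD, sampled masks \cite{panda} & none stated & features & $\times$ & $\checkmark$\\
Semirandom refutation \cite{gkm,hkm} & clauses with random signs & certificate & -- & $\checkmark$\\
Semirandom recovery \cite{ghkm} & clauses with a planted solution & assignment & -- & $\checkmark$\\
\midrule
SPIDER (this paper) & bounded losses of fixed degree & features & $\checkmark$ & $\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

The contributions are as follows. Throughout, masked losses lie in $[0,1]$.
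\begin{itemize}[leftmargin=*]
\item SPIDER controls the family-wise error for the null hypotheses of \cite{panda} at every sample size and for every model.
\item For the squared loss and interaction order $r$, the flagged features explain all $2^d$ masked risk differences to within $\eps$. For fixed $r$, polynomial time suffices with $O(d^r\eps^{-2}\log(d/\alpha))$ samples. More computation lowers the factor $d^r$ gradually to $d$ (Theorem~\ref{thm:main}).
\item We prove lower bounds that match up to the logarithm: for all procedures when $r=1$ or time is unrestricted, and for low-degree statistics in general. Under the noisy XOR hypothesis, the exponent of $d$ is optimal for all algorithms of comparable running time (Theorem~\ref{thm:lower}).
\item The hard instances have a drift that one sample reveals. Thus interpretation can cost far more than detection. On the other hand, in the senses of optimality just described, a complete explanation costs essentially no more than deciding whether any feature is involved.
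\end{itemize}

\section{Related Work}

Our problem comes from model monitoring, and our tools come from spectral algorithms and online learning.

\medskip\noindent\textbf{Drift Detection and Attribution:}
Classical detectors \cite{ddm,adwin} and sequential risk monitors \cite{podkopaev,timans} follow the loss of the unmasked model. Kulinski et al.\ \cite{kulinski} localize changes in the feature distribution, and recent methods attribute a change point to coordinates with error control \cite{ouerfelli,arm}. Zhang et al.\ \cite{zhang} divide a change in performance among shifts of distributions using Shapley values. These works do not study the cost of searching over masks, which the null hypothesis of \cite{panda} requires.

\medskip\noindent\textbf{Spectral Methods:}
The quantity $d(d/\ell)^{r-1}$ is, up to logarithms, the threshold at which level-$\ell$ algorithms refute random $2r$-XOR formulas \cite{rrs,kmow}. The Kikuchi matrices of Wein, El Alaoui and Moore \cite{wem} attain it; see also Hastings \cite{hastings}. Our matrices are a variant of theirs. Schmidhuber and Hastings \cite{sh} recently gave sharp bounds for random XOR. Refutation extends to arbitrary clause patterns with random signs \cite{gkm,hkm}, and Guruswami et al.\ \cite{ghkm} solve semirandom planted instances in polynomial time. Barak and Moitra \cite{bm} connect these thresholds to tensor completion.

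Our setting differs in two ways. An observation is an arbitrary bounded polynomial. Its coefficients can have polynomially large $\ell_1$ norm, so replacing it by a sampled clause loses polynomial factors. Also, the mean of the observations is arbitrary. Maximizing a quartic on the cube within a constant factor is NP-hard \cite{hastad}, so we cannot count on first finding a good mask and then testing features there. To our knowledge, Theorem~\ref{thm:main} is the first result that identifies the relevant variables at the spectral threshold in this generality.

\medskip\noindent\textbf{Online Learning and Betting:}
We use matrix exponentiated gradient \cite{trw} with the second-order correction of Steinhardt and Liang \cite{sl}. Hazan et al.\ \cite{hks} run such updates over a constrained semidefinite set for matrix prediction. Testing by betting is surveyed in \cite{ramdas}. Removing a suspect when its score crosses a threshold, and arguing about the sum of all scores, comes from dynamic traitor tracing \cite{tardos}. Our rounding samples some arguments of a tensor and computes another, in the spirit of Khot and Naor \cite{kn}. The new ingredients are a variance bound for all bounded tensors (Lemma~\ref{lem:matrix}), constraints that permit large bets (Lemma~\ref{lem:round}), and their combination.

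\section{Background and Preliminaries}

\paragraph{Notations.}
Let $[d]=\{1,\dots,d\}$. For $x\in\R^d$ and $S\subseteq[d]$, the vector $x\odot S$ agrees with $x$ on $S$ and is zero elsewhere. Fix a model $h$, a loss $L$, a reference distribution $p$ and a new distribution $q$. We always assume that $L(h(x\odot S),y)\in[0,1]$ for all $S$, almost surely under $p$ and $q$. Put
\[
\mathcal R_p^S(h)=\E_{p}\,L(h(x\odot S),y),\qquad v(S)=\mathcal R^S_p(h)-\mathcal R^S_q(h).
\]
We observe independent samples $(x_t,y_t)\sim p$ and $(x'_t,y'_t)\sim q$ for $t\in[n]$. The $t$-th pair defines
\[
f_t(S)=L(h(x_t\odot S),y_t)-L(h(x'_t\odot S),y'_t)\in[-1,1],\qquad \E f_t=v .
\]
For a set function $f$, let $\partial_kf(S)=f(S\cup\{k\})-f(S\setminus\{k\})$. We identify $S$ with the vector $s\in\{\pm1\}^d$ that is $+1$ exactly on $S$, and $f$ with its multilinear polynomial. For $u\in[-1,1]^d$ we then have $f(u)=\E f(s)$, where $s$ has independent coordinates and mean $u$. Running times count arithmetic operations and evaluations of the masked loss.

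\begin{definition}[Null Feature \cite{panda}]
Let $d^k(h)=\max_S|\partial_kv(S)|$. Feature $k$ is \emph{null} if $d^k(h)=0$.
\end{definition}

Finding every feature with $d^k(h)>\eps$ need not explain the drift, because many small effects can add up. We ask for more.

\begin{definition}[$\eps$-Explanation]
For $U\subseteq[d]$, let $d^U(h)=\max_S\sum_{k\in U}|\partial_kv(S)|$. A set $F\subseteq[d]$ is an \emph{$\eps$-explanation} if it contains no null feature and $d^{[d]\setminus F}(h)\le\eps$.
\end{definition}

An $\eps$-explanation contains every feature with $d^k(h)>\eps$. It also accounts for joint effects. By averaging, $\sum_{k\in U}|\partial_kv(u)|\le d^U(h)$ on all of $[-1,1]^d$. Integrating along the segment between two masks gives
\begin{equation}\label{eq:joint}
|v(S)-v(S')|\le d^U(h)\qquad\text{whenever }S\triangle S'\subseteq U .
\end{equation}
Hence $|v(S)-v(S\cap F)|\le\eps$ for every $S$. In particular, occluding $F$ brings the drift to within $\eps$ of $v(\emptyset)$, the drift that remains when the model sees no features.

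\begin{definition}[Interaction Order]
A model has \emph{interaction order $r$} if it is a sum of functions that each depend on at most $r$ features.
\end{definition}

For such a model, $S\mapsto h(x\odot S)$ has degree at most $r$ for every $x$. Under the squared loss, which includes the Brier score for classification, each $f_t$ then has degree at most $2r$. This is the only property of the model that we use.

\section{SPIDER: Methodology}

We first describe the test and the matrices that guide it. The algorithm and its guarantees follow. All proofs are in the Appendix.

\subsection{Hypothesis Testing Framework}

Each feature $k$ starts with wealth $1$. Before seeing pair $t$, we choose masks $S_1,\dots,S_M$ and weights $w_1,\dots,w_M\in[-1,1]$. We then multiply the wealth of $k$ by
\begin{equation}\label{eq:bet}
m_{t,k}=1+\frac{\eta}{2M}\sum_{i=1}^M w_i\,\partial_kf_t(S_i)\ \in[1-\eta,1+\eta].
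\end{equation}
If $k$ is null, this factor has mean $1$ however the masks were chosen. The task is to choose them so that the other features gain wealth quickly.

Fix $r\ge1$ and a \emph{level} $\ell\in[d]$. Let $b=\lfloor d/\ell\rfloor+1$, and split the index set $\cI=\{0,1,\dots,b\ell-1\}\supseteq\{0\}\cup[d]$ into $\ell$ blocks of size $b$. Sign vectors of masks are extended to $\cI$ by ones. A \emph{tensor} is a $2r$-linear form $T$ on $\R^{\cI}$, and $\|T\|$ is the maximum of $|T|$ over arguments in $[-1,1]^{\cI}$. Its $k$-th \emph{slice} is the tensor
\[
T^{[k]}(u^1,\dots,u^{2r})=u^{2r}_k\,T(u^1,\dots,u^{2r-1},e_k),
\]
where $e_k$ is the $k$-th basis vector. Rescaling the last argument shows that
\begin{equation}\label{eq:slices}
\Big\|\sum_k\lambda_kT^{[k]}\Big\|\le\|T\|\max_k|\lambda_k| .
\end{equation}

\begin{lemma}[Tensor Form]\label{lem:tensor}
There are a constant $c_r\ge1$ and a linear map $f\mapsto T_f$, defined on set functions of degree at most $2r$, such that for all $k\in[d]$:
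\begin{enumerate}[label=(\alph*)]
\item $\|T_f\|\le\max_S|f(S)|$;
\item $T_f(s,\dots,s,e_k)=\partial_kf(S)/c_r$ for every mask $S$ with sign vector $s$;
\item given $u^1,\dots,u^{2r-1}\in[-1,1]^{\cI}$, one can sample in time $O_r(d)$, without knowing $f$, a weight $w\in[-1,1]$ and a mask $S$ with $T_f(u^1,\dots,u^{2r-1},e_k)=\E[w\,\partial_kf(S)]$.
\end{enumerate}
\end{lemma}

We next replace the search over masks by a convex problem. Let $\cA$ be the family of subsets of $\cI$ that meet each block at most once. For $k\in\cI$, let $Q_k$ be the $\cA\times\cA$ matrix whose $(A,A')$ entry is $1$ if $k\in A'$ and $A=A'\setminus\{k\}$, and $0$ otherwise. Then $\Pi_k=Q_k^\top Q_k$ is the diagonal matrix indicating $k\in A$.

\begin{definition}[Test Matrix and Admissible States]
For a tensor $T$, let $K(T)=(B(T)+B(T)^\top)/2$, where
\[
B(T)=\sum_{k_1,\dots,k_{2r}\in\cI}T(e_{k_1},\dots,e_{k_{2r}})\;Q_{k_1}^\top\otimes\dots\otimes Q_{k_r}^\top\otimes Q_{k_{r+1}}\otimes\dots\otimes Q_{k_{2r}} .
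\]
These matrices have dimension $D=(b+1)^{2r\ell}$. A \emph{state} is a real symmetric positive semidefinite $D\times D$ matrix $\rho$ of trace $1$, and $\ip\rho Y=\tr(\rho Y)$. The set $\cC$ of \emph{admissible} states consists of those satisfying
\begin{equation}\label{eq:flat}
\ip\rho{\Pi_k\otimes X\otimes I}=\ip\rho{I\otimes X\otimes \Pi_k}=\frac1{2b}\ip\rho{I\otimes X\otimes I}
\end{equation}
for all $k\in\cI$ and all matrices $X$ acting on the middle $2r-2$ factors. If $r=1$, then $X$ is a scalar.
\end{definition}

By linearity, \eqref{eq:flat} is a system of $\mathrm{poly}(D)$ equations, and it holds for complex $X$ if it holds for real $X$. The next lemma represents every choice of arguments by an admissible state with a small second moment.

\begin{lemma}[Signal and Variance]\label{lem:matrix}
Every tensor satisfies $\|K(T)\|_{\mathrm{op}}\le\|T\|$. For all $u^1,\dots,u^{2r}\in[-1,1]^{\cI}$ there is $\sigma\in\cC$ such that, for every tensor $T$,
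\[
\ip\sigma{K(T)}=(4b)^{-r}\,T(u^1,\dots,u^{2r}),\qquad \ip\sigma{K(T)^2}\le b^{-r}\|T\|^2 .
\]
\end{lemma}

Conversely, every admissible state yields masks to bet on.

\begin{lemma}[From States to Masks]\label{lem:round}
Given $\rho\in\cC$ and $k\in[d]$, one can sample in expected time $\mathrm{poly}(D)$ a weight $w\in[-1,1]$ and a mask $S$ such that, for every $f$ of degree at most $2r$,
\[
\E[w\,\partial_kf(S)]=2b\,\ip\rho{K(T_f^{[k]})} .
\]
\end{lemma}

The factor $b\approx d/\ell$ is the purpose of the constraints \eqref{eq:flat}. The learner needs a total gain of about $\ln D\approx\ell$ to find a good state, whereas flagging up to $d$ features needs a total log-wealth of about $d$, up to logarithms. Amplifying each bet by $b$ makes these two costs equal.

\subsection{Methodology}

Algorithm~\ref{alg} updates its state so as to increase the total log-wealth of the unflagged features. The matrix $G_t$ is, up to scaling and sampling error, the gradient of that objective. A flagged feature leaves the objective, so the learner turns to the drift that is still unexplained. We write $H(\rho)=-\tr(\rho\ln\rho)$ and $\|\cdot\|_1$ for the trace norm.

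\begin{algorithm}[t]
\caption{SPIDER (SPectral Interpretable Drift ExplaineR)}\label{alg}
\begin{algorithmic}[1]
\Require $r,\ell,\eps,\alpha$ and $n$ sample pairs
\State $\eta\gets\eps/(4^{r+3}c_r)$, \ $M\gets\lceil n^2\ln(4nd/\alpha)\rceil$
\State $U_1\gets[d]$, and $W_k\gets1$ for all $k\in[d]$ \Comment{Unflagged features and wealth}
\For{$t=1,\dots,n$}
\State Let $\rho_t$ maximize $\ip\rho{\sum_{j<t}Y_j}+H(\rho)$ over $\cC$. Compute $\tilde\rho_t\in\cC$ with $\|\tilde\rho_t-\rho_t\|_1\le1/(bn)$.
\For{$k\in U_t$}
\State Draw $M$ independent pairs $(w_i,S_i)$ from Lemma~\ref{lem:round}, applied to $\tilde\rho_t$ and $k$.
\State Compute $m_{t,k}$ by \eqref{eq:bet} and set $W_k\gets W_k\,m_{t,k}$.
\EndFor
\State $T_t\gets T_g$, where $g$ has degree at most $2r$ and agrees with $f_t$ on masks of size at most $2r$.
\State $G_t\gets\sum_{k\in U_t}K(T_t^{[k]})/m_{t,k}$, \ $Y_t\gets\eta G_t-\eta^2G_t^2$
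\State $U_{t+1}\gets\{k\in U_t:W_k<d/\alpha\}$ \Comment{Flag the other features}
\EndFor
\State \Return $F=[d]\setminus U_{n+1}$
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Access to the Model.}
The method only evaluates the loss on masked inputs. The polynomial $g$ exists and is unique by M\"obius inversion, and it equals $f_t$ when $f_t$ has degree at most $2r$. The bets use the true loss, and $g$ only influences later choices of masks. This is why the error control does not depend on the degree assumption.

\subsection{Guarantees of the Method}

\begin{theorem}[Level, Power and Running Time]\label{thm:main}
For every $r\ge1$ there is a constant $C_r$ with the following property. Let $\ell\in[d]$, $0<\eps\le1$, $0<\alpha\le1/2$ and
\[
n\ \ge\ C_r\,\frac{d}{\eps^2}\Big(\frac d\ell\Big)^{r-1}\ln\frac{2d}\alpha .
\]
For any model, loss and distributions $p,q$ with masked losses in $[0,1]$, Algorithm~\ref{alg} satisfies:
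\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-\alpha$, the set $F$ contains no null feature. This part holds for every $n$.
\item If $f_1$ has degree at most $2r$ almost surely, then $d^{[d]\setminus F}(h)\le\eps$ with probability at least $1-\alpha$.
\item The expected running time is $\mathrm{poly}(n)\,(3d/\ell)^{O(r\ell)}$.
\end{enumerate}
In particular, for the squared loss and a model of interaction order $r$, the output is an $\eps$-explanation with probability at least $1-2\alpha$.
\end{theorem}

\section{Lower Bounds}

Our hard instances encode the \emph{noisy $2r$-XOR problem} on $N$ variables. A sample consists of independent uniform indices $i_1,\dots,i_{2r}\in[N]$ and a sign $\beta$. In the null case, $\beta$ is uniform and independent of the indices. In the planted case, a uniform $\xi\in\{\pm1\}^N$ is drawn once, and $\E[\beta\mid i_1,\dots,i_{2r},\xi]=\theta\,\xi_{i_1}\cdots\xi_{i_{2r}}$. The following unproved hypothesis says that the known trade-off for this problem is optimal. Evidence for it appears in \cite{kmow,wem,sh}.

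\begin{hypothesis}[Noisy XOR]\label{hyp}
Fix $r\ge2$, $\theta\in(0,1)$, $a\in[0,1)$ and $\zeta>0$. No randomized algorithm with expected time $N^{O(N^a)}$ and $O(N^{1+(1-a)(r-1)-\zeta})$ samples distinguishes the two cases with advantage $1/2$ for all large $N$.
\end{hypothesis}

A statistic has \emph{sample degree $\ell$} if it is a sum of functions that each depend on at most $\ell$ sample pairs. Such statistics are a standard proxy for algorithms that run in time $\exp(\tilde O(\ell))$ \cite{wein}.

\begin{theorem}[Cost of Interpretation]\label{thm:lower}
For every $r\ge1$ there is $c'_r>0$ with the following property. Let $d\ge2r$, $N=\lfloor d/(2r)\rfloor$ and $0<\eps\le2^{-2r-9}$. There are a model $h$ of interaction order $r$, a reference distribution $p$, and new distributions $q_0$ and $q_\xi$ for $\xi\in\{\pm1\}^N$, all with masked squared losses in $[0,1]$, such that:
\begin{enumerate}[label=(\roman*)]
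\item The unmasked loss is always $0$ under $p$, and always $1/4$ under each new distribution. Under $q_0$ all features are null. Under each $q_\xi$, we have $d^{[d]}(h)\ge2\eps$, while $d^k(h)=O_r(\eps/d)$ for every $k$.
\item A procedure that returns an $\eps$-explanation with probability at least $3/4$ on each of these instances needs $n>c'_rd/\eps^2$.
\item Let $\E_0$ refer to $q_0$, and $\E_1$ to $q_\xi$ with uniform $\xi$. If $\ell\in[d]$ and $n\le c'_rd(d/\ell)^{r-1}/\eps^2$, then every statistic $Z$ of sample degree $\ell$ satisfies $|\E_1Z-\E_0Z|\le\frac1{10}\sqrt{\operatorname{Var}_0Z}$.
\item Assume Hypothesis~\ref{hyp}, and fix $r\ge2$, $\eps$, $a\in[0,1)$ and $\zeta>0$. No procedure as in (ii) has expected time $d^{O(d^a)}$ and window size $O(d^{1+(1-a)(r-1)-\zeta})$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} with $\ell=\lceil d^a\rceil$ attains the exponent $1+(1-a)(r-1)$ in time $d^{O(d^a)}$, so the exponent in (iv) is sharp. The moment calculation behind (iii) is standard for noisy XOR; see \cite{sh}. We include it for completeness.

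\section{Discussion and Analysis}

\noindent\textbf{Effect of interaction order.}
For additive models, level $\ell=1$ is already statistically optimal up to the logarithm. A gap opens with pairwise interactions. For fixed small $\eps$, roughly $d$ samples suffice with unlimited computation, whereas polynomial time needs $d^{2-o(1)}$ under Hypothesis~\ref{hyp}. Each further order of interaction adds another factor $d$.

\medskip\noindent\textbf{Use on a stream.}
Cut the stream into consecutive windows of size $n$, and run the algorithm on each window against the same reference sample. For $J$ windows, replace $\alpha$ by $\alpha/J$. The proof of Theorem~\ref{thm:main}(i) allows a different new distribution at each step, for features that are null at every step. A window containing the change point therefore causes no difficulty. After a lasting change, part (ii) applies to the first complete window, which ends within $2n$ observations.

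\medskip\noindent\textbf{Effect of model class.}
Some restriction on the model is needed for power. Let the input always be $\mathbf 1$, use the squared loss, and let the label change from $0$ to $1$. If $h$ is $1$ on one unknown masked input and $0$ elsewhere, then $d^k(h)=2$ for all $k$. If $h=0$, all features are null. Telling these cases apart takes $\Omega(2^d)$ evaluations. For general ReLU networks or other bounded losses, we claim only parts (i) and (iii) of Theorem~\ref{thm:main}. For losses of odd degree $2r-1$, part (ii) applies, but we do not claim that its exponent is optimal.

\medskip\noindent\textbf{Time Complexity.}
At level $1$, each sample pair requires a convex program over matrices of dimension $(d+2)^{2r}$. We have not optimized the polynomial or the constants, and we report no experiments.

\section{Conclusions}

For bounded squared loss and fixed interaction order, a model drift can be explained feature by feature in polynomial time, with finite-sample error control. This remains true when no single feature has an appreciable effect. The window size at level $\ell$ is $d(d/\ell)^{r-1}/\eps^2$ up to a logarithm and a constant depending on $r$. Its optimality is unconditional for additive models and for unrestricted time, and otherwise rests on low-degree bounds or the noisy XOR hypothesis. The exact trade-off for bounded losses of odd degree remains open.

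\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:tensor}.}
Let $j\in\{2r-1,2r\}$, and let $g$ be multilinear of degree at most $j$, with homogeneous parts $g_0,\dots,g_j$. For $u\in\R^{\cI}$ put
\[
g^{(j)}(u)=\sum_{i=0}^ju_0^{\,j-i}g_i(u_1,\dots,u_d).
\]
This polynomial is homogeneous of degree $j$. Let $P_jg$ be the unique symmetric $j$-linear form with diagonal $g^{(j)}$. With independent uniform signs $\nu_1,\dots,\nu_j$, the polarization formula reads
\[
P_jg(u^1,\dots,u^j)=\frac{j^j}{j!}\,\E\Big[\nu_1\cdots\nu_j\;g^{(j)}\Big(\frac1j\sum_{a}\nu_au^a\Big)\Big].
\]
Suppose all $u^a$ lie in $[-1,1]^{\cI}$. Then so does the point $u$ at which $g^{(j)}$ is evaluated. Interpolate $\lambda\mapsto g(\lambda u)=\sum_i\lambda^ig_i(u)$ at $j+1$ fixed nodes in $[-1,1]$. This writes each $g_i(u)$ as a combination of the values $g(\lambda u)$, with coefficients depending only on $i$ and $j$. Each $g(\lambda u)$ is the mean of $g$ at a random mask. By sampling the signs, a uniform node and a mask, we obtain
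\begin{equation}\label{eq:sample}
P_jg(u^1,\dots,u^j)=\E[w'g(S)],\qquad |w'|\le C,
\end{equation}
where $C\ge1$ depends only on $r$, and the law of $(w',S)$ does not depend on $g$.

Define $T_f=P_{2r}f/C$ and $c_r=4rC$. Part (a) follows from \eqref{eq:sample}. For $k\in[d]$, differentiation gives
\[
2r\,P_{2r}f(u,\dots,u,e_k)=\frac{\partial f^{(2r)}}{\partial u_k}(u)=\tfrac12(\partial_kf)^{(2r-1)}(u).
\]
A symmetric form is determined by its diagonal, so $T_f(\cdot,\dots,\cdot,e_k)=P_{2r-1}(\partial_kf)/c_r$. Evaluating at $s$, where $s_0=1$, gives (b). Applying \eqref{eq:sample} with $w=w'/c_r$ gives (c). \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:matrix}.}

\emph{Operator norm.} Draw $s\in\{\pm1\}^{\cI}$ and $\omega\in\{\pm1,\pm\mathrm i\}$ uniformly and independently. Define $\phi\in\mathbb C^{\cA}$ by $\phi_A=\omega^{|A|}\prod_{j\in A}s_j$. The $(A,A')$ entry of $\phi\phi^*$ is $\omega^{|A|-|A'|}\prod_{j\in A\triangle A'}s_j$. Since $\E\omega^2=0$, it follows that
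\begin{equation}\label{eq:frame}
\E[\phi\phi^*]=I,\qquad \E[\omega s_k\,\phi\phi^*]=Q_k,\qquad \E[\bar\omega s_k\,\phi\phi^*]=Q_k^\top .
\end{equation}
Take $2r$ independent copies and put $\Phi=\phi^1\otimes\dots\otimes\phi^{2r}$. By multilinearity,
\[
K(T)=\E\big[\operatorname{Re}(\Omega)\,T(s^1,\dots,s^{2r})\,\Phi\Phi^*\big],
\]
where $\Omega$ is a product of the phases and their conjugates. As $\Phi\Phi^*\succeq0$ has mean $I$, we get $-\|T\|I\preceq K(T)\preceq\|T\|I$.

\emph{Signal.} It suffices to treat sign vectors $u^1,\dots,u^{2r}$. The general case follows by averaging the resulting states over independent random sign vectors with the given means, since $\cC$ is convex.

Let $\pi(A)=2^{-\ell}b^{-|A|}$ on $\cA$. Under this distribution, each block independently contributes nothing with probability $1/2$, and a uniform element otherwise. For a sign vector $u$, define the unit vector $\psi_u(A)=\sqrt{\pi(A)}\prod_{j\in A}u_j$. Let $V(A)$ be the union of the blocks that $A$ misses. Then
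\begin{equation}\label{eq:action}
(Q_k\psi_u)(A)=b^{-1/2}u_k\mathbf 1_{k\in V(A)}\,\psi_u(A),\qquad (Q_k^\top\psi_u)(A)=b^{1/2}u_k\mathbf 1_{k\in A}\,\psi_u(A).
\end{equation}
Hence $\psi_u^\top Q_k\psi_u=u_k/(2\sqrt b)$ and $\psi_u^\top\Pi_k\psi_u=1/(2b)$. Put $\psi=\psi_{u^1}\otimes\dots\otimes\psi_{u^{2r}}$ and $\sigma=\psi\psi^\top$. The second identity shows that $\sigma\in\cC$. The first gives $\ip\sigma{K(T)}=(4b)^{-r}T(u^1,\dots,u^{2r})$.

\emph{Variance.} Let $A_1,\dots,A_{2r}$ be independent with law $\pi$. The powers of $b$ in \eqref{eq:action} cancel, so
\begin{equation}\label{eq:second}
\|B(T)\psi\|_2^2=\E\,T\big(u^1\odot A_1,\dots,u^r\odot A_r,\ u^{r+1}\odot V(A_{r+1}),\dots,u^{2r}\odot V(A_{2r})\big)^2 .
\end{equation}
For any $c\in\R^{\cI}$ and any sign vector $u$, independence of the blocks gives
\[
\E_{A\sim\pi}\big(c^\top(u\odot A)\big)^2\le\frac{\|c\|_2^2}{2b}+\frac{(c^\top u)^2}{4b^2}\le\frac1b\,\E\,(c^\top\tilde u)^2 .
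\]
Here $\tilde u$ equals $u$ with probability $1/2$, and is a uniform sign vector otherwise. Apply this inequality to the first $r$ arguments in \eqref{eq:second}, one at a time, conditioning on the others. Each application gives a factor $1/b$, and all arguments stay in $[-1,1]^{\cI}$. Thus $\|B(T)\psi\|_2^2\le b^{-r}\|T\|^2$. The same bound holds for $B(T)^\top$, using the last $r$ arguments. By the triangle inequality, $\ip\sigma{K(T)^2}=\|K(T)\psi\|_2^2\le b^{-r}\|T\|^2$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:round}.}
Write $T=T_f$. Apply \eqref{eq:frame} to the middle factors only, and let $X=\bigotimes_{a=2}^{2r-1}\phi^a(\phi^a)^*$. Since $\rho$ is real and symmetric,
\[
\ip\rho{K(T^{[k]})}=\E\sum_{j\in\cI}T(e_j,s^2,\dots,s^{2r-1},e_k)\,\operatorname{Re}\big(\Omega\,\ip\rho{Q_j^\top\otimes X\otimes Q_k}\big),
\]
where $|\Omega|=1$. If $r=1$, take $X=\Omega=1$. Put $\tau=\ip\rho{I\otimes X\otimes I}$. Then $0\le\tau\le D$ and $\E\tau=1$.

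The number $\ip\rho{Q_j^\top\otimes X\otimes Q_k}$ is the Hilbert--Schmidt inner product of
\[
(Q_j\otimes X^{1/2}\otimes I)\rho^{1/2}\qquad\text{and}\qquad(I\otimes X^{1/2}\otimes Q_k)\rho^{1/2}.
\]
By \eqref{eq:flat}, both matrices have squared norm $\tau/(2b)$. By Cauchy--Schwarz, the vector with coordinates
\[
u_j=\frac{2b}\tau\operatorname{Re}\big(\Omega\,\ip\rho{Q_j^\top\otimes X\otimes Q_k}\big)
\]
lies in $[-1,1]^{\cI}$; take $u=0$ if $\tau=0$. It does not depend on $f$, and
\[
2b\,\ip\rho{K(T^{[k]})}=\E\big[\tau\,T(u,s^2,\dots,s^{2r-1},e_k)\big].
\]
Draw the middle signs and phases uniformly, and accept them with probability $\tau/D$. This takes $D$ trials on average and produces a sample from the law with density $\tau$. Compute $u$, and apply Lemma~\ref{lem:tensor}(c) to $(u,s^2,\dots,s^{2r-1})$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Write $\mathrm{KL}(\rho\|\rho')=\tr\rho(\ln\rho-\ln\rho')$. We use three standard facts \cite{carlen,watrous}, for states $\rho,\rho'$ and symmetric matrices $Y,Y'$:
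\begin{itemize}
\item the Gibbs inequality, $\ip\rho Y+H(\rho)\le\ln\tr e^Y$;
\item the Golden--Thompson inequality, $\tr e^{Y+Y'}\le\tr(e^Ye^{Y'})$;
\item Pinsker's inequality, $\mathrm{KL}(\rho\|\rho')\ge\frac12\|\rho-\rho'\|_1^2$.
\end{itemize}

\emph{Step 1: Level.}
The masks and weights of round $t$ are independent of pair $t$, given the earlier rounds. If $k$ is null, then $\E\,\partial_kf_t(S)=0$ for every $S$. So $m_{t,k}$ has conditional mean $1$, and $W_k$, frozen when $k$ is flagged, is a nonnegative martingale. By Markov's inequality its final value is at least $d/\alpha$ with probability at most $\alpha/d$. A union bound proves (i).

\emph{Step 2: The convex program and the running time.}
Let $\Psi_t(\rho)=\ip\rho{\sum_{j\le t}Y_j}+H(\rho)$ and $\Psi_t^*=\max_{\cC}\Psi_t$. The set $\cC$ contains $\operatorname{diag}(\pi)^{\otimes2r}$, whose least eigenvalue is $(2b)^{-2r\ell}\ge D^{-2}$. The entropy has infinite derivative from a singular state towards this point, so $\rho_t$ is positive definite. For $\rho\in\cC$, first-order optimality gives
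\begin{equation}\label{eq:opt}
\Psi_{t-1}(\rho)=\Psi^*_{t-1}+\ip{\rho-\rho_t}{\nabla\Psi_{t-1}(\rho_t)}-\mathrm{KL}(\rho\|\rho_t)\le\Psi^*_{t-1}-\mathrm{KL}(\rho\|\rho_t).
\end{equation}
By Pinsker's inequality, any point of $\cC$ whose objective is within $1/(2b^2n^2)$ of the maximum can serve as $\tilde\rho_t$. Within its explicit affine hull, $\cC$ contains a known Frobenius ball of radius $D^{-2}$ and has diameter at most $2$. The ellipsoid method \cite{gls} therefore finds such a point in time $\mathrm{poly}(D,n)$. Since $d^{2r}\le D\le(3d/\ell)^{2r\ell}$, the other steps also take expected time $\mathrm{poly}(D,n)$. This proves (iii).

\emph{Step 3: Regret.}
From now on, assume the degree condition. Then $T_t=T_{f_t}$ and $\|T_t\|\le1$. Since $\eta\le1/4$, we have $m_{t,k}\in[1/2,2]$. By \eqref{eq:slices}, $G_t$ is the test matrix of a tensor of norm at most $2$, so $\|\eta G_t\|_{\mathrm{op}}\le1/2$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives $e^{Y_t}\preceq I+\eta G_t$. Using \eqref{eq:opt}, then the Gibbs and Golden--Thompson inequalities,
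\[
\Psi_t^*-\Psi_{t-1}^*\le\max_{\rho\in\cC}\big[\ip\rho{Y_t}-\mathrm{KL}(\rho\|\rho_t)\big]\le\ln\tr e^{Y_t+\ln\rho_t}\le\ln\ip{\rho_t}{e^{Y_t}}\le\eta\ip{\rho_t}{G_t}.
\]
Also $\Psi_0^*\le\ln D$, and $\Psi_n^*\ge\sum_t\ip\sigma{Y_t}$ for every $\sigma\in\cC$. For every state $\sigma$ supplied by Lemma~\ref{lem:matrix}, summing over $t$ gives
\begin{equation}\label{eq:regret}
\eta\sum_{t=1}^n\ip{\sigma-\rho_t}{G_t}\le\ln D+\eta^2\sum_{t=1}^n\ip\sigma{G_t^2}\le\ln D+4\eta^2nb^{-r}.
\end{equation}
This holds for every run of the algorithm, so $\sigma$ may be chosen afterwards.

\emph{Step 4: Two likely events.}
Put $\bar m_{t,k}=1+\eta b\ip{\rho_t}{K(T_t^{[k]})}$. Condition on the earlier rounds and on pair $t$. By Lemma~\ref{lem:round}, $m_{t,k}$ is an average of $M$ independent variables in $[1-\eta,1+\eta]$ with mean $1+\eta b\ip{\tilde\rho_t}{K(T_t^{[k]})}$. This mean is within $\eta/n\le1/(2n)$ of $\bar m_{t,k}$. By Hoeffding's inequality, the average deviates from it by more than $1/(2n)$ with probability at most $2e^{-2M/n^2}$. So with probability at least $1-\alpha/2$,
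\begin{equation}\label{eq:mc}
|m_{t,k}-\bar m_{t,k}|\le1/n\qquad\text{for all }t\in[n],\ k\in U_t .
\end{equation}
Let $\delta=\eps/c_r$, so that $\eta=\delta/4^{r+3}$. Consider the $6^d$ pairs consisting of a mask $s$ and a vector $z\in\{-1,0,1\}^d$, extended to $\cI$ by zeros. The variables $T_t(s,\dots,s,z)$ are independent, lie in $[-1,1]$ and have mean $T_v(s,\dots,s,z)$. Except with probability $6^de^{-n\delta^2/8}$, which is at most $\alpha/2$ for large $C_r$,
\begin{equation}\label{eq:unif}
T_v(s,\dots,s,z)\le\frac1n\sum_{t=1}^nT_t(s,\dots,s,z)+\frac\delta2\qquad\text{for all }s,z .
\end{equation}
Assume \eqref{eq:mc} and \eqref{eq:unif} from here on.

\emph{Step 5: The unexplained drift.}
Let $U=U_{n+1}$. Fix a mask $S$ with sign vector $s$. Put $z_k=\operatorname{sign}\partial_kv(S)$ for $k\in U$, and $z_k=0$ otherwise. Let $\sigma$ be the state of Lemma~\ref{lem:matrix} for the arguments $(s,\dots,s,z)$. Write
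\[
\lambda=\eta b(4b)^{-r}\le\eta/4,\qquad a_{t,k}=z_k\,T_t(s,\dots,s,e_k).
\]
Then $\eta b\ip\sigma{K(T_t^{[k]})}=\lambda a_{t,k}$, and $\sum_k|a_{t,k}|\le\|T_t\|\le1$. For $k\in U_t$, concavity of the logarithm and \eqref{eq:mc} give
\[
\ln(1+\lambda a_{t,k})\le\ln m_{t,k}+\frac{1+\lambda a_{t,k}-m_{t,k}}{m_{t,k}}\le\ln m_{t,k}+\eta b\,\frac{\ip{\sigma-\rho_t}{K(T_t^{[k]})}}{m_{t,k}}+\frac2n .
\]
Sum over $t\in[n]$ and $k\in U_t$. On the left, use $\ln(1+x)\ge x-x^2$ and the fact that $z$ is supported on $U\subseteq U_t$. On the right, each final wealth is at most $2d/\alpha$, because betting stops at the threshold. The terms $\ln m_{t,k}$ therefore sum to at most $d\ln(2d/\alpha)$. The middle terms are bounded by $b$ times \eqref{eq:regret}. We obtain
\[
\lambda\sum_{t=1}^nT_t(s,\dots,s,z)-n\lambda^2\le d\ln\frac{2d}\alpha+2d+b\ln D+4\eta^2nb^{1-r}.
\]
Since $b\ell\le2d$, we have $b\ln D\le4rd\ln(d+2)\le4rd\ln(2d/\alpha)$. Dividing by $n\lambda$,
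\[
\frac1n\sum_{t=1}^nT_t(s,\dots,s,z)\le\lambda+4^{r+1}\eta+\frac{4^r(4r+3)\,d\,b^{r-1}\ln(2d/\alpha)}{\eta n}.
\]
The first two terms add up to at most $\delta/8$. Since $b\le2d/\ell$, the last is at most $\delta/4$ for large $C_r$. By \eqref{eq:unif} and Lemma~\ref{lem:tensor}(b),
\[
\sum_{k\in U}|\partial_kv(S)|=c_r\,T_v(s,\dots,s,z)\le c_r\delta=\eps .
\]
The mask $S$ was arbitrary, so (ii) follows. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}

\emph{The instances.}
Let $\theta=2^{2r+8}\eps\le1/2$. Choose disjoint groups $J_1,\dots,J_{2r}$ of $N$ features, each identified with $[N]$. Any remaining features are always zero. The model
\[
h(x)=\frac18\prod_{a=1}^r\sum_{k\in J_a}x_k+\frac18\prod_{a=r+1}^{2r}\sum_{k\in J_a}x_k
\]
has interaction order $r$. Encode an XOR sample by the input whose only nonzero entry in $J_a$ is at position $i_a$. That entry is $\beta$ for $a=1$, and $1$ otherwise.

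Under $p$, the input encodes a null sample and $y=h(x)$. Under $q_0$ it encodes a null sample, and under $q_\xi$ a sample planted with $\xi$. In both new distributions, $y=h(x)\pm1/2$ with an independent uniform sign.

\emph{Part (i).}
The unmasked losses are as claimed. Put $S_a=S\cap J_a$ and
\[
O_1=1-\prod_{a\le r}\mathbf 1_{i_a\in S_a},\qquad O_2=1-\prod_{a>r}\mathbf 1_{i_a\in S_a}.
\]
Then $h(x)-h(x\odot S)=(\beta O_1+O_2)/8$, so all masked losses are at most $9/16$. The square of this difference is $(O_1+O_2+2\beta O_1O_2)/64$. Under $q_0$ we get $v\equiv-1/4$, and all features are null. Under $q_\xi$, with $\bar\xi$ the average entry of $\xi$,
\[
v(S)=-\frac14-\frac\theta{32}\,g_1(S)g_2(S),\qquad g_1(S)=\E\Big[O_1\prod_{a\le r}\xi_{i_a}\Big]=\bar\xi^{\,r}-\prod_{a\le r}\frac1N\sum_{i\in S_a}\xi_i ,
\]
and $g_2$ is defined in the same way from the last $r$ groups. Both functions are bounded by $1$. A feature changes at most one of them, by at most $1/N$. Thus $d^k(h)\le\theta/(32N)=O_r(\eps/d)$.

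The last product in the formula for $g_1$ is $0$ if every $S_a$ is empty. It has absolute value at least $2^{-r}$ if every $S_a$ is a largest sign class of $\xi$. One of these two choices gives $|g_1|\ge2^{-r-1}$. We can arrange $|g_2|\ge2^{-r-1}$ at the same time. Since $g_1([d])=0$, inequality \eqref{eq:joint} gives $d^{[d]}(h)\ge\theta\,2^{-2r-7}=2\eps$.

\emph{Parts (ii) and (iii).}
The reference samples and the label noise have the same law in both cases. The likelihood ratio of the data is therefore $\sum_{J\subseteq[n]}\Lambda_J$, where
\[
\Lambda_J=\theta^{|J|}\,\E_\xi\prod_{t\in J}\Big(\beta_t\prod_{a=1}^{2r}\xi_{i_{t,a}}\Big).
\]
Under $\E_0$ these terms are mutually orthogonal, and $\Lambda_J$ is orthogonal to every function that ignores some pair in $J$. Let $|J|=j$, and let $\xi'$ be an independent copy of $\xi$. The even moments of a sum of random signs are at most those of a Gaussian with the same variance, so
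\[
\E_0\Lambda_J^2=\theta^{2j}\,\E\big(\xi^\top\xi'/N\big)^{2rj}\le\theta^{2j}\min\{1,2rj/N\}^{rj}.
\]
Using $\binom nj\le(en/j)^j$,
\[
\sum_{|J|=j}\E_0\Lambda_J^2\le\Big[\frac{2e\,r\,n\theta^2}N\min\{1,2rj/N\}^{r-1}\Big]^j .
\]
Note that $N\ge d/(4r)$. For small $c'_r$, the assumption in (iii) makes the bracket at most $1/101$ for all $j\le\ell$. The sum over $1\le j\le\ell$ is then at most $1/100$. Since
\[
\E_1Z-\E_0Z=\E_0\Big[(Z-\E_0Z)\sum_{1\le|J|\le\ell}\Lambda_J\Big],
\]
Cauchy--Schwarz proves (iii).

If $n\le c'_rd/\eps^2$, the bracket is at most $1/101$ for every $j$, so the same bound holds for every statistic. By (i), an $\eps$-explanation is empty under $q_0$ and nonempty under every $q_\xi$. Let $Z\in[0,1]$ be the probability, given the data, that a procedure as in (ii) returns a nonempty set. Then $\E_1Z-\E_0Z\ge1/2$, a contradiction. This proves (ii).

\emph{Part (iv).}
Given $n$ samples of the XOR problem on $N$ variables, take $d=2rN$ and encode them as the new window. Generate the label noise and the reference window independently. Run the procedure, and answer ``planted'' if its output is nonempty. As above, this test has advantage at least $1/2$. Its running time and sample size contradict Hypothesis~\ref{hyp}. \qed

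\end{document}
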